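# The optimal trade-off between rate and accuracy in event-triggered control with unknown delay and disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that chooses when to speak can say more than its packets contain. We study how much accuracy this buys when a linear plant with bounded disturbances is controlled over a channel that carries one packet at a time, with unknown delay at most $\gamma$. For a scalar unstable plant, acknowledged one-bit packets, and any rate $1/T<1/\gamma$, we determine the smallest worst-case asymptotic bound on the state over all deterministic causal policies. It is the value of a linear program in one function of one variable. It is attained by sending the sign of the estimation error when the error reaches a threshold set by the unspent communication budget. If $T\ge2\gamma$ and $e^{A\gamma}+e^{-AT}\le2$, where $A$ is the open-loop gain, prefix-free packets of arbitrary length do no better at the same bit rate. We solve the program explicitly for small delays and for integer $T/\gamma$. For stabilizable, exponentially unstable vector plants and finite packet alphabets large enough for the delay, the optimal bound at a small excess $\epsilon$ over the minimum rate is $e^{\kappa/\sqrt\epsilon}$ up to constant factors, with $\kappa$ explicit.

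## I. Introduction

Data-rate theorems give the number of bits per second that a feedback loop needs to keep an unstable plant bounded [1], [2]. A designer also needs to know how small the state can be kept at a given rate. For periodic transmissions, this has been studied for worst-case bounds [2], quadratic costs [3], and $H_\infty$ costs with an uncertain initial state [4]. Input-to-state stability under unknown disturbances is treated in [5].

Event-triggered transmissions also carry information in their timing. Without delay, any positive payload rate is enough for stabilization [6]. The works [7], [8] bound the rate needed by particular triggers under unknown bounded delay. The work [9] finds the stabilization threshold of a slotted channel on which silence is free, and [10] treats random delays without disturbances. For estimating a Wiener process in mean square, Guo and Kostina [11] prove that it is optimal to send the sign of the innovation at threshold crossings.

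Our starting point is the work of Khojasteh, Hedayatpour, Cortés, and Franceschetti [12], which combines finite packets, unknown delay, and bounded disturbances. It gives a sufficient and a necessary rate for practical stability of a scalar plant. The two rates differ, and both concern a trigger with a constant threshold. To our knowledge, neither the best achievable accuracy nor an optimal trigger has been identified in this model.

We make three contributions.

1. **An exact solution for scalar plants (Theorem 1).** For one-bit packets and every rate $1/T<1/\gamma$, we give a condition that is both necessary and sufficient for a prescribed bound on the state. Necessity holds for all deterministic causal sensors and controllers. Sufficiency uses a threshold that depends on a single counter. If $T\ge2\gamma$ and $e^{A\gamma}+e^{-AT}\le2$, the same policy is optimal among prefix-free packets of all lengths.
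2. **Explicit formulas (Theorem 2).** We compute the optimal one-bit threshold and bound when $\gamma\lceil e^{AT}/2\rceil\le T$, and when $T/\gamma$ is an integer.
3. **A sharp law for vector plants (Theorem 3).** For finite alphabets large enough for the delay, we determine the optimal bound near the minimum rate up to a constant factor. Complex eigenvalues, Jordan blocks, and marginal modes are allowed.

Several ingredients have precedents. Volume arguments are standard for data-rate theorems [1], [2]. Triggers with an internal state appear in [13], and token buckets in [14]. The sine profile in Section V is the one Brunet and Derrida used for fronts with a cutoff [15], and a related square-root law occurs in delay-constrained communication [16]. The main new step is to extract, from an arbitrary policy, the largest uncertainty it tolerates at each level of unspent budget, and to turn that function into a triggering threshold.

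## II. Problem formulation

We write $[y]^+=\max\{y,0\}$, $\|\cdot\|$ for the maximum norm, and $\operatorname{vol}$ for Lebesgue outer measure. The plant is

$$\dot x=Ax+Bu+w,\qquad x(0)=0,\qquad \|w(t)\|\le M,\tag{1}$$

where $M>0$ and $w$ is measurable. In Sections III and IV it is scalar, with $A>0$ and $B\ne0$.

The channel is that of [12]. The $k$th packet is sent at time $t_s^k$ and received without error at time $t_c^k\in[t_s^k,t_s^k+\gamma]$, where $\gamma>0$. Only one packet is in transit at a time, so $t_s^{k+1}\ge t_c^k$. Clocks are synchronized. A *realization* is a choice of the disturbance and of all the delays.

A *policy* consists of two deterministic causal rules. The sensor chooses the transmission times and packets from the state trajectory and the reception times, which are acknowledged instantly. The controller chooses a locally integrable input from the packets received and their reception times. Every realization must produce finitely many packets in finite time.

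Each packet $p$ has a cost $c(p)>0$, and $b_s(t)$ is the total cost of the packets sent up to time $t$. In Sections III and IV, packets are nonempty binary strings and the cost is the length.

**Assumption 1.** Given the previous receptions and the time of the next one, the packets that can arrive at that time form a prefix-free set.

Packets of any fixed size satisfy this assumption. A *one-bit policy* uses only the packets $0$ and $1$.

**Definition 1.** A policy *achieves* $(R,D)$ if, in every realization,

$$\limsup_{t\to\infty}b_s(t)/t\le R,\qquad\limsup_{t\to\infty}\|x(t)\|\le D.\tag{2}$$

We denote by $D_1^*(R)$ the infimum of the $D$ for which a one-bit policy achieves $(R,D)$, with $\inf\emptyset=\infty$.

The first limit in (2) is the information transmission rate of [12]. The second is at most the sum of the non-decaying terms in any practical stability estimate of the kind used there.

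## III. Event-triggered design

For $t\in\mathbb R$, let

$$a=e^{A\gamma},\qquad\mu(t)=\frac MA(e^{At}-1),\qquad\Phi_t(y)=e^{At}y+\mu(t).\tag{3}$$

The maps $\Phi_t$ are increasing and satisfy $\Phi_s\circ\Phi_t=\Phi_{s+t}$.

The controller runs $\dot{\hat x}=A\hat x+Bu$ between receptions, from $\hat x(0)=0$. The sensor reproduces $\hat x$ using the acknowledgments. Between receptions, the error $z=x-\hat x$ satisfies $\dot z=Az+w$, so $|z(t+s)|\le\Phi_s(|z(t)|)$.

Fix $T\ge\gamma$. Both ends keep a *credit* $v$, equal to the current time minus $T$ times the number of packets received. The sensor transmits $\varsigma=\operatorname{sign}z$ as soon as the channel is free and

$$v\ge T,\qquad|z|=J(v).\tag{4}$$

On reception, the controller sets

$$\hat x^+=\hat x+\varsigma\big[\Phi_\gamma(J(v-\gamma))-J(v-T)\big],\tag{5}$$

where $v$ is the credit before this packet is charged.

**Definition 2.** A nondecreasing function $J$ on $[0,\infty)$ is *admissible for $T$* if:

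- **(J1)** $J(v)=\mu(v)$ for $0\le v\le T$.
- **(J2)** $J(v+s)\le\Phi_s(J(v))$ for $v,s\ge0$.
- **(J3)** $\Phi_\gamma(J(v-\gamma))-e^{A\Delta}J(v-\Delta)+\mu(\Delta)\le2J(v-T)$ for $0\le\Delta\le\gamma$ and $v-\Delta\ge T$.

These constraints are affine in $J$. By (J2), an admissible $J\le G$ is Lipschitz with constant $AG+M$.

**Lemma 1.** *If $J$ is admissible for $T$, the design (4), (5) sends at most $t/T$ packets by time $t$, and $|z(t)|\le\Phi_\gamma(\sup J)$ for all $t$.*

*Proof.* By (4), the $k$th packet is not sent before time $kT$.

We claim that $|z|\le J(v)$ whenever the channel is free. This holds at time zero. It is preserved by (J1) while $v\le T$, and afterwards by (4) until a packet is sent.

Suppose a packet arrives at credit $v$ after a delay $\Delta$. It was sent at credit $v-\Delta\ge T$, so on arrival

$$e^{A\Delta}J(v-\Delta)-\mu(\Delta)\le\varsigma z\le\Phi_\Delta(J(v-\Delta)).$$

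Let $U=\Phi_\gamma(J(v-\gamma))$. The right side is at most $U$ by (J2), and the left side is at least $U-2J(v-T)$ by (J3). Hence (5) gives $|z^+|\le J(v-T)$, which proves the claim. The bound on $z$ follows because each packet is in transit for at most $\gamma$ seconds. ∎

**Proposition 1.** *If $J$ is admissible for $T$ and $\Phi_\gamma(\sup J)\le D$, then (4), (5) and a suitable input achieve $(1/T,D)$.*

*Proof.* Let $u=-(A+K)\hat x/B$ with $K>0$. Then $\dot x=-Kx+(A+K)z+w$, and Lemma 1 gives

$$\tfrac{d}{dt}|x|\le-K(|x|-D)+AD+M$$

almost everywhere. The choice $K(t)=1+t$ yields $\limsup|x|\le D$. ∎

**Remark 1.** The growing gain serves only to attain $D$ exactly. A constant gain gives $|x(t)|\le D+(AD+M)/K$ for all $t$. An initial error $|z(0)|\le J(v_0)$ is handled by starting with credit $v_0$.

## IV. Necessary and sufficient conditions on the information transmission rate

We first associate a function of the credit with an arbitrary policy. We then turn it into an admissible threshold, and finally compute the best threshold.

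### A. Necessary condition for an arbitrary policy

A *history* ending at time $t$ consists of a disturbance on $[0,t]$ and strictly positive delays for the packets sent before $t$, such that all these packets have arrived by $t$. Any history can be prolonged by $\gamma$ seconds, by delivering at $t+\gamma$ the packet, if any, sent in $[t,t+\gamma)$. The next lemma holds for vector plants and general costs as well.

**Lemma 2.** *Suppose a policy achieves $(R,D)$, and let $R'>R$ and $D'>D$. There is a history $H_0$, ending at some time $t_0$, with the following property. In every history that extends $H_0$ and ends at $t\ge t_0$, we have $\|x(t)\|\le D'$, and the cost received in $(t_0,t]$ is at most $R'(t-t_0)$.*

*Proof.* Suppose every history had an extension ending with $\|x\|>D'$. Alternating such extensions with prolongations by $\gamma$ would give a realization that violates (2). So there is a history $H_1$ all of whose extensions end with $\|x\|\le D'$.

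Suppose every extension of $H_1$ had a further extension whose added cost exceeds $R'$ times its added duration. Chain these extensions. Each contains a packet, so their end times diverge. The resulting realization has rate at least $R'$, which again violates (2). Thus some extension $H_0$ of $H_1$ has no such further extension. ∎

A *bundle* is a nonempty set of histories extending $H_0$ that have the same end time $t$, the same reception times, and the same received packets. The controller cannot distinguish its members. Its *balance* is $R'(t-t_0)$ minus the cost received in $(t_0,t]$. Balances are nonnegative, and the bundle $\{H_0\}$ has balance zero.

**Lemma 3.** *Suppose a policy satisfying Assumption 1 achieves $(1/T,D)$. Let $\gamma<T'<T$ and $G>\Phi_{-\gamma}(D)$. There is a nondecreasing $L:\mathbb R\to[0,G]$, vanishing on $(-\infty,0)$, such that*

$$\Phi_s(L(v))\le L(v+s)+\max_{g\ge1}2^g\big[\Phi_{-\Delta}(L(v+s+\Delta-gT'))\big]^+\tag{6}$$

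*for all $v,s,\Delta\ge0$ with $s+\Delta\le\gamma$. For a one-bit policy, (6) holds with the maximum replaced by its term $g=1$.*

*Proof.* Apply Lemma 2 with $R'=1/T'$ and $D'=\Phi_\gamma(G)$. Call $T'$ times the balance of a bundle its *credit*. Call $\frac12\operatorname{vol}\Omega$ its *size*, where $\Omega$ is its set of final states. For $v\ge0$, let $L(v)$ be the supremum of the sizes of bundles with credit at most $v$.

For every nonempty bounded $E\subset\mathbb R$ and $b\ge0$,

$$\operatorname{vol}(E+[-b,b])\ge\operatorname{vol}E+2b.$$

Indeed, the sum contains $E+b$ and, to its left, the interval $(\inf E-b,\inf E+b)$. So if a set of states of size $\ell$ evolves for $s$ seconds under a common input and all possible disturbances, its size becomes at least $\Phi_s(\ell)$.

Inequality (6) is trivial for $s=0$, so let $s>0$. Take a bundle ending at $t$, with size $\ell$ and credit at most $v$. Continue its members to time $t+s$ with all possible disturbances, delivering nothing in $(t,t+s)$. The input is common, so the states reached form a set of size at least $\Phi_s(\ell)$. We split the continuations according to what is sent in $[t,t+s)$.

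Those in which nothing is sent, if any, form a bundle with credit at most $v+s$. Their size is at most $L(v+s)$.

Suppose a packet $p$ of length $g$ is sent in some continuations, and let $\ell_p$ be the size of their states at $t+s$. Continue them for $\Delta$ more seconds with all possible disturbances, and deliver $p$ at $t+s+\Delta$. Every delay lies in $(0,\gamma]$. We obtain a bundle of size at least $\Phi_\Delta(\ell_p)$ and credit at most $v+s+\Delta-gT'$. Hence

$$\ell_p\le\Phi_{-\Delta}(L(v+s+\Delta-gT')).$$

All these packets arrive at the same time after the same receptions, so their lengths satisfy Kraft's inequality $\sum_p2^{-g(p)}\le1$. Countable subadditivity, followed by a supremum over bundles, gives (6).

Finally, take $s=\gamma$ and $\Delta=0$. All the states reached lie in $[-D',D']$ by Lemma 2. Thus $\Phi_\gamma(\ell)\le D'$, and $L\le G$. ∎

The next lemma removes the long packets from (6).

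**Lemma 4.** *In Lemma 3, suppose also that*

$$G\ge2\mu(\gamma),\qquad(2-a)G\ge\mu(\gamma).\tag{7}$$

*Then $\tilde L(v)=\min\{G,\max_{j\ge0}2^jL(v-jT')\}$ satisfies (6) with only the term $g=1$.*

*Proof.* Put $\ell=\tilde L(v)$, $\ell_0=\tilde L(v+s)$, and $\ell_1=\tilde L(v+s+\Delta-T')$. Then $\ell_1\le\ell\le\ell_0$. We must show that

$$\Phi_s(\ell)\le\ell_0+2[\Phi_{-\Delta}(\ell_1)]^+.$$

First suppose that $\ell_0=G$ and $2\ell_1\ge\ell$. After multiplying by $e^{A\Delta}$, it suffices to prove

$$(e^{A(s+\Delta)}-1)\ell+\mu(s+\Delta)+\mu(\Delta)\le e^{A\Delta}G.$$

The left side is at most $(a-1)G+\mu(\gamma)+\mu(\Delta)$. This bound and the right side are affine in $e^{A\Delta}$. At $\Delta=0$ and $\Delta=\gamma$, the inequality between them is (7).

Otherwise, choose $j$ attaining the maximum that defines $\tilde L(v)$, with $v-jT'\ge0$. Either $\ell_0<G$ or $2\ell_1<\ell$. In the latter case $j=0$, since $j\ge1$ would give $\ell_1\ge\tilde L(v-T')\ge\ell/2$. In both cases $\ell_1<G$, and

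$$2^jL(v+s-jT')\le\ell_0,\qquad2^{j+g-1}L(v+s+\Delta-(j+g)T')\le\ell_1$$

for all $g\ge1$. Multiply (6) at $v-jT'$ by $2^j$. The claim follows because $\Phi_s(by)\le b\Phi_s(y)$ and $b\Phi_{-\Delta}(y)\le\Phi_{-\Delta}(by)$ for $b\ge1$. ∎

### B. Exact characterization

**Theorem 1.** *Consider the scalar plant (1), and let $T>\gamma$ and $D<\infty$. The following are equivalent.*

1. *Some one-bit policy achieves $(1/T,D)$.*
2. *There is a threshold $J$, admissible for $T$, with $\Phi_\gamma(\sup J)\le D$.*

*If in addition*

$$T\ge2\gamma,\qquad e^{A\gamma}+e^{-AT}\le2,\tag{8}$$

*they are also equivalent to the following.*

3. *Some policy satisfying Assumption 1, with packets of arbitrary length, achieves $(1/T,D)$.*

*In particular,*

$$D_1^*(1/T)=\mu(\gamma)+e^{A\gamma}\inf\{\sup J:\ J\text{ admissible for }T\},\tag{9}$$

*and the design of Section III attains this value whenever it is finite.*

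*Proof.* Statement 2 implies statement 1 by Proposition 1, and statement 1 implies statement 3. Assume statement 1, or statement 3 together with (8). Fix $G>\Phi_{-\gamma}(D)$ and $T'\in(\gamma,T)$, and take $L$ from Lemma 3.

*Step 1: reduction to one bit.* For $\Delta=0$ and $v+s<T'$, inequality (6) reads $L(v+s)\ge\Phi_s(L(v))$. Hence $G\ge\mu(T')$. Since $T'<T$ is arbitrary, $G\ge\mu(T)$.

Condition (8) gives $\mu(T)\ge2\mu(\gamma)$ and $(2-a)\mu(T)\ge\mu(\gamma)$, and therefore (7). By Lemma 4, under either hypothesis we may assume that (6) holds with only the term $g=1$.

*Step 2: regularization.* For $v\in\mathbb R$, define

$$\hat L(v)=\sup_{t\ge\max\{v,0\}}\Phi_{v-t}(L(t)).$$

This function is nondecreasing, is at most $G$, and is at least $L$ on $[0,\infty)$. It satisfies $\hat L(v+s)\le\Phi_s(\hat L(v))$ for $s\ge0$. For $v\le0$ it equals $\Phi_v(\hat L(0))$, so it vanishes at some $v_0\le0$.

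Put $J(v)=\hat L(v_0+v)$ for $v\ge0$, and $J(v)=0$ for $v<0$. Then $J(0)=0$, (J2) holds, and $J(v-v_0)\ge L(v)$ for every real $v$.

The function $J$ also satisfies (6) with $g=1$. To see this, consider a term $\Phi_{v+s-t}(L(t))$ of the supremum that gives $\Phi_s(\hat L(v))$. If $t\ge v+s$, it is at most $\hat L(v+s)$. If $t<v+s$, apply (6) for $L$ at the point $t$, with $v+s-t$ in place of $s$.

*Step 3: admissibility for $T'$.* Inequality (6) with $\Delta=0$ gives $J\ge\mu$ on $[0,T']$, and (J2) gives $J\le\mu$. This is (J1).

Let $0\le\Delta\le\gamma$ and $v-\Delta\ge T'$. Then $J(v-T')\ge J(\Delta)=\mu(\Delta)$, so $\Phi_{-\Delta}(J(v-T'))\ge0$. Thus (6) at $v-\gamma$, with $s=\gamma-\Delta$, reads

$$\Phi_{\gamma-\Delta}(J(v-\gamma))-J(v-\Delta)\le2\Phi_{-\Delta}(J(v-T')).$$

Multiplying by $e^{A\Delta}$ gives (J3).

*Step 4: passage to the limit.* Let $T'\uparrow T$ and $G\downarrow\Phi_{-\gamma}(D)$. The thresholds obtained are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly. Conditions (J1)–(J3) pass to the limit, which proves statement 2. The same compactness shows that a finite infimum in (9) is attained. ∎

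### C. Explicit optimal thresholds

**Theorem 2.** *Consider the scalar plant (1), and let $T>\gamma$.*

*(a) Let $N=\lceil e^{AT}/2\rceil$. If $N\gamma\le T$, then*

$$D_1^*(1/T)=\frac MA\Big[a^N(e^{AT}-2N)+2\sum_{i=1}^Na^i-1\Big].\tag{10}$$

*(b) Let $T=m\gamma$ with $m\ge2$ an integer. Define $y_k=0$ for $k\le0$ and*

$$y_k=ay_{k-1}-2y_{k-m}+1,\qquad k\ge1.\tag{11}$$

*Let $k^*$ be the first $k\ge1$ with $y_{k+1}\le y_k$, or $\infty$ if there is none. Then, with the value $\infty$ allowed,*

$$D_1^*(1/T)=\mu(\gamma)\Big(1+a\sup_{k\le k^*}y_k\Big).\tag{12}$$

*In both cases the infimum in (9) is attained by $J(v)=P(\min\{v,v^*\})$. Here $P=\mu$ on $[0,T]$,*

$$P(v)=\Phi_\gamma(P(v-\gamma))-2P(v-T)\qquad(v\ge T),\tag{13}$$

*and $v^*$ equals $T+(N-1)\gamma$ in (a) and $k^*\gamma$ in (b).*

*Proof.* *Shape of $P$.* The function $P$ is continuous and piecewise smooth. Let $\phi=AP+M-\dot P$. Then $\phi=0$ on $(0,T)$, and (13) gives

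$$\phi(v)=a\phi(v-\gamma)-2\phi(v-T)+2M$$

for almost every $v>T$. Let $I_j=(T+(j-1)\gamma,\,T+j\gamma)$.

In case (a), induction on $j\le N$ shows that, on $I_j$,

$$\phi=2M\sum_{i=0}^{j-1}a^i,\qquad\dot P(v)=Me^{A(v-T)}(e^{AT}-2j).\tag{14}$$

In case (b), $P(k\gamma)=\mu(\gamma)y_k$ and $\phi=2My_j$ on $I_j$. Therefore $\ddot P=A\dot P$ on each $I_j$, and $P$ is monotone there.

In both cases, $P$ increases on $[0,v^*]$ and $\phi\ge2M$ on $(T,v^*)$. If $v^*$ is finite, $P$ does not increase on $[v^*,v^*+\gamma]$.

*Admissibility.* Condition (J1) is immediate. Put $\phi_J=AJ+M-\dot J$. It equals $\phi$ before $v^*$ and is at least $Me^{AT}$ afterwards. Thus $\phi_J\ge0$, which gives (J2). The derivative of the left side of (J3) with respect to $\Delta$ is

$$e^{A\Delta}\big(2M-\phi_J(v-\Delta)\big).$$

If $e^{AT}>2$, this derivative is nonpositive, so it suffices to check $\Delta=0$. For $v\le v^*$, (J3) then holds with equality by (13). For $v\in[v^*,v^*+\gamma]$, it is the inequality $P(v)\le P(v^*)$. For larger $v$, its left side is constant and its right side is nondecreasing.

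If $e^{AT}\le2$, then $v^*=T$ and $\phi_J=Me^{AT}\le2M$ on $(T,\infty)$. It suffices to check $\Delta=\min\{\gamma,v-T\}$. For this value the left side of (J3) equals $2\mu(\Delta)$, which is at most $2J(v-T)$.

*Optimality.* Let $\tilde J$ be any admissible threshold. In case (a), (J1) and (J3) with $\Delta=0$ give

$$\tilde J(T+j\gamma)\ge\Phi_\gamma\big(\tilde J(T+(j-1)\gamma)\big)-2\mu(j\gamma),\qquad1\le j<N.$$

The function $P$ satisfies these relations with equality, so $\tilde J(v^*)\ge P(v^*)$. Evaluating $AP+M=\dot P+\phi$ at the left end of $I_N$ by (14), and using (9), gives (10).

In case (b), let $J_k=\tilde J(k\gamma)/\mu(\gamma)$ for $k\ge0$ and $J_k=0$ for $k<0$. By (J1) and (J3),

$$\xi_k:=J_k-aJ_{k-1}+2J_{k-m}-1\ge0\qquad(k\ge1).$$

By linearity,

$$J_k=y_k+\sum_{j=1}^k(y_{k+1-j}-y_{k-j})\,\xi_j.$$

For $k\le k^*$ all the differences in the sum are positive, so $J_k\ge y_k$. This gives (12). ∎

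**Remark 2.** If $A/\ln2\le1/T<1/\gamma$, then $N=1$ and $D_1^*(1/T)=\mu(T+\gamma)$. The trigger (4) reduces to the constant threshold $|z|=\mu(T)$. So at these rates, which are at least the classical data rate, the trigger of [12] is an optimal one-bit trigger when paired with the decoder (5).

As an example, take $A=5.5651$ and $\gamma=0.1$, as for the unstable mode of the pendulum in [12]. The classical data rate is $8.03$ bits per second. Formula (12) gives the following rounded values, and (8) holds in every column but the first.

| Rate (bits/s) | $5$ | $10/3$ | $5/2$ | $2$ | $5/3$ |
|---|---|---|---|---|---|
| $D_1^*/M$ | $1.02$ | $2.79$ | $10.4$ | $111$ | $5.8\times10^7$ |

The next section explains the rapid growth in the last columns.

## V. Extension to vector linear systems

Let $(A,B)$ be stabilizable. Suppose $A$ has $n\ge1$ eigenvalues with positive real part, counted with multiplicity, and let $h$ be their sum.

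Packets now come from any finite set with positive costs, such as payload plus header, and Assumption 1 is dropped. Let $\mathcal S$ be this set together with a silence symbol of cost zero. Put $q=|\mathcal S|$ and $\bar c=\max c$. Let $D^*(R)$ be the infimum of the $D$ for which a policy with these packets achieves $(R,D)$.

Assume that $h\gamma<\ln q$. The entropy of the law $\pi_\theta(p)\propto e^{-\theta c(p)}$ on $\mathcal S$ decreases strictly from $\ln q$ to $0$ as $\theta$ goes from $0$ to $\infty$. Let $\theta_0>0$ be the value at which it equals $h\gamma$. Let $r_0$ and $\sigma^2>0$ be the mean and variance of $c$ under $\pi_{\theta_0}$, and define

$$R_0=\frac{r_0}\gamma,\qquad\kappa=\frac{\pi\sigma}n\sqrt{\frac{\theta_0}{2\gamma}}.\tag{15}$$

For equal packet costs, $R_0$ is the threshold of [9] for slots of length $\gamma$.

**Theorem 3.** *Under these assumptions, there are constants $C,\epsilon_0>0$, depending only on $A$, $B$, $\gamma$, and the costs, such that*

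$$C^{-1}Me^{\kappa/\sqrt\epsilon}\le D^*(R_0+\epsilon)\le CMe^{\kappa/\sqrt\epsilon},\qquad0<\epsilon<\epsilon_0.\tag{16}$$

*In particular, $D^*(R)$ is finite if and only if $R>R_0$. The upper bound is achieved with a constant feedback gain and without acknowledgments.*

In the example above, $R_0\approx1.625$ and $\kappa\approx3.96$. All five entries of the table lie between $0.11$ and $0.21$ times $e^{\kappa/\sqrt\epsilon}$.

For the proof, we scale so that $M=1$. We choose coordinates in which $A=\operatorname{diag}(A_u,A_c,A_s)$, where the blocks have eigenvalues with positive, zero, and negative real part. This affects only $C$. From now on, $\epsilon$ is small and $C$ denotes constants independent of $\epsilon$. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $r=r_0+\gamma\epsilon+O(\epsilon^2)$ and $\ln a=h\gamma+O(\epsilon^2)$. There are $\theta=\theta_0+O(\epsilon)$ and $\omega=\sqrt{2\theta_0\gamma\epsilon}/\sigma+O(\epsilon)$ such that*

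$$\sum_{p\in\mathcal S}e^{(\theta+i\omega)(r-c(p))}=a.\tag{17}$$

*Consequently, $W=\pi/\omega$ satisfies $\theta W/n=\kappa/\sqrt\epsilon+O(1)$.*

### A. Necessary condition

Suppose a policy achieves $(R_0+\epsilon,D)$. Apply Lemma 2 with $R'=R_0+\epsilon+\epsilon^2$ and $D'=D+1$. Apply Lemma 5 with $r=\gamma R'$ and $a=e^{h\gamma}$.

For $v\ge0$, let $V(v)$ be the supremum, over bundles with balance at most $v$, of the volume of the set of final values of $x_u$. Let $V(v)=0$ for $v<0$. Then $V\le(2D')^n$.

Prolong a bundle by $\gamma$ seconds with all possible disturbances. The input is common, and the flow multiplies volumes by $a$. The disturbance alone fills a set of some fixed volume $d>0$, because $\int_0^\gamma e^{A_ut}dt$ is invertible. Splitting the continuations by the symbol received gives

$$\sum_{p\in\mathcal S}V(v+r-c(p))\ge\max\{aV(v),d\},\qquad v\ge0.\tag{18}$$

Taking $v=0$ shows that $V(r)\ge d/q$.

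Let $b=W-4\bar c$ and $f(v)=e^{\theta v}\sin(\omega(v+2\bar c))$. This function is positive on $[-\bar c,b+\bar c]$, and $0<r<\bar c$. By (17), the numbers

$$\frac{f(v+r-c(p))}{af(v)},\qquad p\in\mathcal S,$$

sum to one for $v\in[0,b]$. Use them as the probabilities of the moves $v\mapsto v+r-c(p)$ of a Markov chain, started at $r$ and stopped on leaving $[0,b]$.

The chain stops almost surely, since silence moves it by $r$ and has probability bounded away from zero. By (18), $V/f$ is a bounded submartingale along the chain. It vanishes if the chain exits on the left. Therefore

$$\frac dq\le V(r)\le\frac{f(r)\,(2D')^n}{\min_{[b,b+\bar c]}f}\le Ce^{-\theta W}(D+1)^n,$$

where we used $f(r)\le C\omega$ and $f\ge\omega e^{\theta W}/C$ on $[b,b+\bar c]$. Lemma 5 now gives the lower bound in (16). ∎

### B. Sufficient condition

*1) Design of the quantization policy.* Divide time into slots of length $\tau=\gamma(1+\epsilon^2)$. A packet sent at the start of a slot arrives within that slot, so each slot conveys one symbol of $\mathcal S$. The estimator of Section III will jump only at the ends of slots. The sensor can therefore compute $z$ without acknowledgments.

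Let $F=e^{A_u\tau}$, and apply Lemma 5 with $a=\det F$ and $r=\gamma(R_0+\epsilon)-\epsilon^2$. Write $Q(\ell)$ for the closed cube of side $\ell$ centered at the origin. Fix $\lambda,\Lambda>0$ such that

$$\|F^{-N}\|\le Ce^{-\lambda N},\qquad\|e^{A_ut}\|\le Ce^{\Lambda t/\tau}\quad(t\ge0).$$

Over $N$ slots, the disturbance adds to $z_u$ a vector in $Q(Ce^{\Lambda N})$. Set

$$\beta=\min\Big\{1,\ \frac1{2\bar c},\ \frac{\theta_0}{4n(\Lambda+\lambda)}\Big\}.$$

Both ends keep a balance $v\in[0,W]$, initially zero. Write $\rho=\min\{v,W-v\}$. For constants $\alpha\in(0,1/10]$ and $\ell_*>0$, define

$$\chi(v)=\frac{\sin\omega v}\omega+e^{-\alpha v}+e^{-\alpha(W-v)},\qquad\ell(v)=\ell_*\big(e^{\theta v}\chi(v)\big)^{1/n}.$$

The bounds $2\rho/\pi\le\omega^{-1}\sin\omega v\le\rho$ and $e^{-\alpha\rho}\ge1-\alpha\rho$ give

$$(1+\rho)/2\le\chi(v)\le2(1+\rho).\tag{19}$$

For a word $\mathbf p\in\mathcal S^N$, let $X(\mathbf p)=rN-\sum_ic(p_i)$. The next lemma is proved in the Appendix.

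**Lemma 6.** *There are constants $\alpha$, $\rho_0$, and $N_1$, independent of $\epsilon$ and $\ell_*$, with the following property for small $\epsilon$. Given $v\in[0,W]$, let $N=\lfloor\beta\rho\rfloor$ if $\rho\ge\rho_0$, and $N=N_1$ otherwise. Then $N\ge1$, and $F^NQ(\ell(v))$ can be covered by translates of the cubes*

$$Q\big((1-e^{-\lambda N})\,\ell(v+X(\mathbf p))\big),$$

*one for each $\mathbf p\in\mathcal S^N$ with $v+X(\mathbf p)\in[0,W]$.*

The policy works in blocks and maintains $z_u\in Q(\ell(v))$ at the start of each block. The sensor finds a cube of Lemma 6 that contains $F^Nz_u$, and sends its word $\mathbf p$ over the next $N$ slots. At the end of the block, the controller adds the center of that cube to $\hat x_u$. Both ends replace $v$ by $v'=v+X(\mathbf p)$.

*2) Unstable modes.* The invariant is restored if the accumulated disturbance lies in $Q(e^{-\lambda N}\ell(v'))$. If $\rho\ge\rho_0$, the choice of $\beta$ and $\theta\ge\theta_0/2$ give

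$$v'\ge\rho/2,\qquad(\Lambda+\lambda)N\le\theta\rho/(2n).\tag{20}$$

If $\rho<\rho_0$, then $N=N_1$ is a constant. Since $\ell(v')\ge\ell_*e^{\theta v'/n}/2$, a large constant $\ell_*$ suffices in both cases.

Using (19), (20), and $v\le W-\rho$, we obtain throughout a block

$$\|z_u\|\le Ce^{\Lambda N}\ell(v)\le C(1+\rho)e^{-\theta\rho/(2n)}e^{\theta W/n}\le Ce^{\theta W/n}.\tag{21}$$

Because $v$ stays in $[0,W]$, these blocks cost $r$ per slot in the long run.

*3) Remaining modes.* The stable error $z_s$ is bounded without communication. For $z_c$, we insert special blocks of a constant length $N_2$.

For large $N_2$, the set $F^{N_2}Q(\ell)$ contains $Q(\ell)$. The cells of a grid of side $\ell/2$ that meet it then lie in $2F^{N_2}Q(\ell)$, so there are at most $4^na^{N_2}$ of them. Since $h\gamma<\ln q$, we can fix $N_2$ with $2\cdot4^na^{N_2}\le q^{N_2}$ for all small $\epsilon$. A special block can thus identify a cell and carry one spare bit. After enlarging $\ell_*$, its disturbance lies in $Q(\ell(v)/2)$. It restores the invariant with $v$ unchanged, and it respects the final bound in (21).

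Divide time into frames of $\lceil\epsilon^{-4}\rceil$ slots. In each frame, insert $\lceil1/\epsilon\rceil$ special blocks as soon as the current block ends. They finish within the frame, because ordinary blocks last $O(\epsilon^{-1/2})$ slots. They add $O(\epsilon^3)$ to the cost per slot, so the total rate is at most $R_0+\epsilon$.

The norm $\|e^{A_ct}\|$ grows at most polynomially. Hence there is $\Pi\ge1$, polynomial in $1/\epsilon$, that bounds this norm over a frame and for which the disturbance of a frame contributes a vector in $Q(\Pi)$.

Suppose $z_c\in Q(2\Pi)$ at the start of a frame. Its disturbance-free value at the end lies in $Q(2\Pi^2)$. Then $O(\ln(1/\epsilon))$ spare bits locate that value in a translate of $Q(\Pi)$, and a jump at the end of the frame restores $z_c\in Q(2\Pi)$. Thus $z_c$ is bounded by a polynomial in $1/\epsilon$.

Altogether, $\|z\|\le Ce^{\kappa/\sqrt\epsilon}$. Take $u=-K\hat x$ with $A-BK$ Hurwitz. Then $\dot x=(A-BK)x+BKz+w$, and the upper bound in (16) follows. ∎

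## VI. Conclusions

For a scalar plant with one-bit packets and rate below $1/\gamma$, a threshold driven by the unspent budget is optimal among all deterministic causal policies. Under (8), longer prefix-free packets bring no improvement. For the vector plants of Section V, a large bound $D$ requires the rate

$$R_0+\frac{\kappa^2}{\ln^2(D/M)}+O\Big(\frac1{\ln^3(D/M)}\Big).$$

We have not determined the exact optimum with long packets when (8) fails, or the exact optimum for vector plants. The exact scalar optimum without acknowledgments also remains open.

## Appendix: Proofs

*Proof of Lemma 5.* Near $\theta_0$, the function

$$\psi(\zeta)=\ln\sum_pe^{\zeta(r_0-c(p))}-h\gamma$$

is analytic. The definitions of $\theta_0$, $r_0$, and $\sigma$ give $\psi(\theta_0)=\psi'(\theta_0)=0$ and $\psi''(\theta_0)=\sigma^2$. Equation (17) holds at $\zeta=\theta+i\omega$ if

$$\psi(\zeta)+(r-r_0)\zeta-(\ln a-h\gamma)=0.$$

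Let $\omega_0=\sqrt{2\theta_0\gamma\epsilon}/\sigma$ and $\zeta=\theta_0+y$. For $|y|\le2\omega_0$, the left side equals

$$\tfrac12\sigma^2(y^2+\omega_0^2)+O(\epsilon^{3/2}).$$

On the circle $|y-i\omega_0|=C_1\epsilon$, the first term has modulus at least $\sigma^2C_1\epsilon\omega_0/2$ for small $\epsilon$. This exceeds the remainder if $C_1$ is a large constant. Rouché's theorem gives a root inside the circle. Finally, $\theta W=\pi\theta_0/\omega_0+O(1)=n\kappa/\sqrt\epsilon+O(1)$. ∎

The proof of Lemma 6 uses an elementary covering bound.

**Lemma 7.** *Let $E\subset\mathbb R^n$ be a convex body containing $Q(\varrho)$, and let $0<\zeta\le1$. Consider finitely many axis-parallel cubes whose sides are at most $\zeta^2\varrho$ and take at most $k$ distinct values. If their total volume is at least $(1+8^nk\zeta)\operatorname{vol}E$, they can be translated to cover $E$.*

*Proof.* Take a grid of side $S=\zeta\varrho$. The cells that meet $E$ lie in $(1+2\zeta)E$, so there are at most $(1+2\zeta)^n\operatorname{vol}E/S^n$ of them.

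A cell can be covered by $\lceil S/s\rceil^n$ cubes of a common side $s\le\zeta S$, of total volume at most $(1+\zeta)^nS^n$. Group the cubes of each size in this way. At most one incomplete group remains for each size. Since $S^n\le\zeta^n\operatorname{vol}E$, a total volume of

$$(1+\zeta)^n\big((1+2\zeta)^n+k\zeta^n\big)\operatorname{vol}E$$

suffices. The factor is convex in $\zeta$, equals $1$ at $\zeta=0$, and is at most $8^nk$ at $\zeta=1$. It is therefore at most $1+8^nk\zeta$. ∎

*Proof of Lemma 6.* Assume $\theta_0/2\le\theta\le2\theta_0$, and set

$$\eta=\frac\lambda{4\theta_0},\qquad\alpha=\min\Big\{\frac1{10},\ \frac{\beta\lambda}{10},\ \frac{\beta\eta^2}{4\bar c^2}\Big\}.$$

We use only the set $\mathcal T$ of words with $|X|\le\eta N$ and $v+X\in[0,W]$.

Give the letters of a word the independent law $\pi_\theta$. Then $X$ is a sum of $N$ independent copies of $X_1=r-c(p)$. As $\epsilon\to0$, the law of $X_1$ tends to a law with mean zero and variance $\sigma^2$.

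Let $\nu=a^{-1}\sum_pe^{\theta(r-c(p))}$. By (17),

$$\nu\,\mathbb Ee^{i\omega X_1}=1.\tag{22}$$

Hence $1\le\nu\le1+C\omega^2$, and $\nu^W\le2$ for small $\epsilon$.

*Reduction to one inequality.* The body $F^NQ(\ell(v))$ has volume $a^N\ell(v)^n$ and contains $Q(e^{\lambda N}\ell(v)/C)$. By (19), words in $\mathcal T$ satisfy

$$\ell(v+X)\le4(1+\eta N)e^{\lambda N/2}\ell(v).$$

The variable $X$ takes at most $(N+1)^q$ values. The total volume of the cubes, divided by that of the body, is

$$(1-e^{-\lambda N})^n\,\nu^N\,\mathbb E[\chi(v+X);\mathcal T]/\chi(v).$$

Apply Lemma 7 with $\zeta^2=C(1+N)e^{-\lambda N/2}$. There is a constant $N_0\ge1$ such that, for $N\ge N_0$, the covering exists provided

$$\nu^N\,\mathbb E[\chi(v+X);\mathcal T]\ge(1+e^{-\lambda N/5})\,\chi(v).\tag{23}$$

*Balances far from the endpoints.* Let $N=\lfloor\beta\rho\rfloor\ge N_0$. Every word has $|X|\le\rho/2$, so $v+X\in[0,W]$. By (22),

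$$\nu^N\,\mathbb E\sin(\omega(v+X))=\sin\omega v.$$

Strict convexity under the limiting law gives $\mathbb Ee^{\pm\alpha X_1}\ge1+c_0$ for small $\epsilon$, with a constant $c_0>0$. Therefore

$$\nu^N\,\mathbb E\chi(v+X)\ge\chi(v)+c_0e^{-\alpha\rho}.$$

For small $\epsilon$ we have $|\mathbb EX_1|\le\eta/2$. Hoeffding's inequality then bounds the probability of the complement of $\mathcal T$ by $2e^{-\eta^2N/(2\bar c^2)}$.

By (19) and the choice of $\alpha$, both the contribution of that complement and the term $e^{-\lambda N/5}\chi(v)$ are at most $C(1+\rho)e^{-2\alpha\rho}$. Thus (23) holds for $\rho\ge\rho_0$, where $\rho_0$ is a large constant with $\lfloor\beta\rho_0\rfloor\ge N_0$.

*Balances near an endpoint.* By the central limit theorem, there is $p_0>0$ such that, under the limiting law, each of the two events $\sqrt N<\pm X<2\sqrt N$ has probability greater than $p_0$ for all large $N$. Fix such an $N_1\ge N_0$ with

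$$2\sqrt{N_1}\le\eta N_1,\qquad p_0\sqrt{N_1}\ge8(1+\rho_0).$$

There are finitely many words of length $N_1$ and the inequalities are strict, so both probabilities still exceed $p_0$ for small $\epsilon$.

If $\rho<\rho_0$, take the event that moves $v$ away from the nearer endpoint. Since $W\to\infty$, this event lies in $\mathcal T$ for small $\epsilon$, and on it $\chi(v+X)\ge\sqrt{N_1}/2$. The left side of (23) is then at least $4(1+\rho_0)\ge2\chi(v)$. This proves (23). ∎

## References

[1] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[2] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, no. 1, 2007.

[3] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

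[4] V. Malik, V. Kostina, and B. Hassibi, "Rate-cost trade-offs in $H_\infty$ control with initial state uncertainty," arXiv:2609.21270, 2026.

[5] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

[6] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," in *Proc. IEEE Conf. Decision and Control*, 2006.

[7] Q. Ling, "Bit rate conditions to stabilize a continuous-time scalar linear system based on event triggering," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[8] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

[9] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, vol. 62, no. 5, 2017.

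[10] M. J. Khojasteh, M. Franceschetti, and G. Ranade, "Stabilizing a linear system using phone calls: when time is information," arXiv:1804.00351.

[11] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," *IEEE Trans. Autom. Control*, vol. 67, no. 4, 2022.

[12] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969.

[13] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, no. 7, 2015.

[14] S. Wildhagen, M. A. Müller, and F. Allgöwer, "Predictive control over a dynamical token bucket network," *IEEE Control Syst. Lett.*, vol. 3, no. 4, 2019.

[15] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, no. 3, 1997.

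[16] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.
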